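# Adaptive Backup Control Barrier Functions with Parameter-Dependent Backup Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust adaptive backup control barrier functions of Daş et al. keep a system with unknown constant parameters inside a tightened safe set, provided that one backup controller and backup set work for all parameters and that the safety constraints remain feasible. We remove both provisos for Lipschitz, parameter-affine systems whose backup sets are bounded, strictly safe, and strictly invariant. Each parameter may have its own backup pair, as long as the backup inputs agree for parameters that short experiments cannot distinguish. For any positive initial margin, and with sufficiently fast and accurate sampling, a finite quadratic program then keeps the state in the implicit safe set of the true parameter. With $N$ unknown parameters, it is interrupted by at most $N$ short probing inputs, and by none if the backup controller is parameter independent. We also give a necessary and sufficient condition for recovering the known-parameter barrier estimate with arbitrarily small loss. For smooth data satisfying an identifiability rank condition of order $r$, one probe and an initial margin of order $\delta^{1/(r+1)}$ suffice when the measurement error and sampling period are at most $\delta$. This exponent is optimal over that class.

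**Index Terms**—Adaptive control, constrained control, control barrier functions, identifiability, sampled-data systems

## I. Introduction

An autonomous system must respect state constraints with limited actuation, often before its model has been identified. Control barrier functions (CBFs) turn state constraints into inequalities on the input, which a quadratic program (QP) can enforce online [1]. Backup CBFs (bCBFs) account for input bounds by certifying the states from which a backup controller safely reaches a small invariant set [2], [3]. For known models, recent work provides feasibility guarantees [4], [5] and tunes the predicted controller online [6].

For uncertain models, robust bCBFs tighten the predicted constraints by a bound on the prediction error [7], [8]. Daş et al. [9] treat unknown parameters in both the drift and the actuation. Their main theorem states that a locally Lipschitz controller satisfying their robust constraints keeps invariant an inner approximation of the true implicit safe set. Three limitations remain. The constraints may be infeasible, in which case the authors revert to the backup controller, and they leave feasibility certificates open. The tightening grows with the parameter uncertainty. Finally, a single backup pair must work for every parameter. Such a pair may not exist even for a double integrator that can be kept safe adaptively (Section V).

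Other approaches address parts of this problem. The dual control method of [10] explores while retaining a robust backup policy. Adaptive CBFs admit parameter-dependent barriers when the actuation is known [11], [12], and [13] enforces a CBF condition over a bank of models. The methods of [14], [15] collect data to preserve or restore feasibility. The closest to ours is that of Capone et al. [15], who explore when their filter becomes infeasible and prove safety with high probability after finitely many observations. They assume derivative measurements and a given CBF that is valid for the true system. In our setting, the valid CBF itself depends on the unknown parameter.

This paper makes three contributions. All assume Lipschitz dynamics and bounded, strictly safe, strictly invariant backup sets.

1. Theorem 1 strengthens [9, Theorem 1] for this class. It replaces the robust backup pair by a family whose inputs agree on indistinguishable parameters. For sufficiently fine sampling and small noise, it proves feasibility outside at most $N$ probes, and safety from any positive margin in the *true* implicit safe set.
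2. Theorem 2 characterizes when a causal controller can match the known-parameter barrier estimate up to an arbitrarily small loss. Whenever any controller can, our filter can.
3. Theorem 3 determines the optimal worst-case exponent of the required margin in terms of the measurement error, for smooth systems satisfying a rank condition.

Several ingredients come from earlier work. Probing upon infeasibility follows [15]. Our condition on the backup family is a local analogue of the nonanticipation in Osipov's control packages [16]. The probe count is an eluder-dimension argument [17], and tightening that grows along the horizon is used in predictive CBFs [18]. The fixed probe of Theorem 3 is a universal input in the spirit of Sussmann [19], obtained from the Chen–Fliess expansion [20].

## II. Preliminaries

As in [9], the model is

$$
\dot x=F(x,u,\theta)\triangleq f(x)+g(x)u+\phi(x,u)\theta, \tag{1}
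$$

where $x\in\mathbb R^n$, $\theta\in\mathbb R^N$, and $u$ lies in a compact convex polytope $\mathcal U$. The maps $f,g,\phi$ are $C^1$, and $\phi$ is affine in $u$. We write $\xi(t;x,v,\theta)$ for the solution from $x$ under a measurable $\mathcal U$-valued input $v$. The safe set is $\mathcal C_{\rm S}\triangleq\{x:h(x)\ge0\}$, with $h$ of class $C^1$.

**Assumption 1.** The true parameter $\theta^\star$ is constant and lies in a known compact set $\Theta$. The map $F$ is Lipschitz in $x$ with constant $L$, uniformly on $\mathcal U\times\Theta$.

A *backup family* consists of $C^1$ maps $k_{\rm b}:\mathbb R^n\times\Theta\to\mathcal U$ and $h_{\rm b}:\mathbb R^n\times\Theta\to\mathbb R$. Differentiability in $\theta$ refers to an extension to a neighborhood of $\Theta$. Put

$$
f_{\rm b}(x,\theta)\triangleq F(x,k_{\rm b}(x,\theta),\theta),\qquad
\mathcal C_{\rm B}(\theta)\triangleq\{x:h_{\rm b}(x,\theta)\ge0\}.
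$$

**Assumption 2.** The sets $\mathcal C_{\rm B}(\theta)$ are nonempty and lie in a common ball, and $h>0$ on them. Moreover, $\partial_xh_{\rm b}(x,\theta)f_{\rm b}(x,\theta)>0$ whenever $h_{\rm b}(x,\theta)=0$.

Thus each backup pair needs to work only for its own parameter.

The field $f_{\rm b}$ has linear growth, so its flow $\varphi_{\rm b}(\tau,x,\theta)$ exists for all $\tau\in\mathbb R$. For a horizon $T>0$, define the *margin*

$$
h_{\rm I}(x,\theta)\triangleq\min\Big\{\min_{0\le\tau\le T}h(\varphi_{\rm b}(\tau,x,\theta)),\ h_{\rm b}(\varphi_{\rm b}(T,x,\theta),\theta)\Big\}. \tag{2}
$$

The implicit safe set $\mathcal C_{\rm I}(\theta)\triangleq\{x:h_{\rm I}(x,\theta)\ge0\}\subseteq\mathcal C_{\rm S}$ is what the bCBF method certifies when $\theta$ is known.

All these sets lie in the compact set

$$
\mathcal K\triangleq\{\varphi_{\rm b}(-T,x,\theta):\theta\in\Theta,\ x\in\mathcal C_{\rm B}(\theta)\}.
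$$

Fix a closed ball $\mathcal X$ containing the unit neighborhood of every trajectory of (1) that has duration at most one and starts within distance one of $\mathcal K$. Let $M$ bound $\|F\|$ on $\mathcal X\times\mathcal U\times\Theta$.

## III. Problem Formulation

The controller observes $y(t)$ with $\|y(t)-x(t)\|\le\delta$. A *causal controller* is a deterministic rule that produces a measurable $\mathcal U$-valued input from the measurement history and gives a unique closed-loop solution on each interval $[0,t]$.

Such a controller can use a parameter-dependent backup input only if the relevant information is available in time.

**Definition 1.** Parameters $\theta,\theta'\in\Theta$ are *indistinguishable at $x$*, written $\theta\sim_x\theta'$, if there is $s>0$ such that

$$
\xi(t;x,v,\theta)=\xi(t;x,v,\theta')\quad\text{for all }t\in[0,s]\text{ and all inputs }v.
$$

This is an equivalence relation. The backup family is *nonanticipative* if $k_{\rm b}(x,\theta)=k_{\rm b}(x,\theta')$ whenever $x\in\mathcal K$ and $\theta\sim_x\theta'$.

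**Example 1.** Each of the following conditions implies nonanticipativity.

(a) The controller $k_{\rm b}$ does not depend on $\theta$, as in [9].

(b) The input $k_{\rm b}(x,\theta)$ depends on $\theta$ only through $F(x,\cdot,\theta)$, as when it cancels a matched uncertainty. Indeed, differentiating at $t=0$ under constant inputs shows that $\theta\sim_x\theta'$ implies $F(x,\cdot,\theta)=F(x,\cdot,\theta')$.

(c) The system is smooth and satisfies the following *rank condition of order $r$*. For a word $\pi=v_1\cdots v_j$ in the vertices of $\mathcal U$, let

$$
\Lambda_\pi(x,\theta)\triangleq\big(\mathcal L_{v_1}\cdots\mathcal L_{v_{j-1}}\phi(\cdot,v_j)\big)(x),
$$

where $\mathcal L_v$ is the Lie derivative along $F(\cdot,v,\theta)$. The condition is that, at every $(x,\theta)\in\mathcal X\times\Theta$, the matrices $\Lambda_\pi$ with $1\le|\pi|\le r$ have no common nonzero null vector. Distinct parameters are then distinguishable at every $x\in\mathcal K$ (see the Appendix), so *every* backup family is nonanticipative.

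**Problem 1.** Given $\mu>0$ and a primary controller $k_{\rm p}$, construct a causal safety filter that keeps $x(t)\in\mathcal C_{\rm I}(\theta^\star)$ for all $t\ge0$ whenever $h_{\rm I}(x(0),\theta^\star)\ge\mu$.

## IV. Main Results

The argument has four parts. We attach a barrier to each parameter, define the filter, bound the number of times its QP can fail, and estimate the margin lost in closed loop.

Let $\mathcal I\triangleq[0,T]\cup\{{\rm b}\}$, where ${\rm b}$ is an isolated index at distance greater than one from $[0,T]$. For $\sigma,\lambda>0$ and $\iota\in\mathcal I$, define

$$
\begin{aligned}
H_\tau(x,\theta)&\triangleq h(\varphi_{\rm b}(\tau,x,\theta))-\sigma\tau,\\
H_{\rm b}(x,\theta)&\triangleq h_{\rm b}(\varphi_{\rm b}(T,x,\theta),\theta),\\
B(x,\theta)&\triangleq\min_{\iota\in\mathcal I}H_\iota(x,\theta),\\
R_\iota(x,u,\theta)&\triangleq\partial_xH_\iota(x,\theta)F(x,u,\theta)+\lambda H_\iota(x,\theta)-\sigma .
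\end{aligned} \tag{3}
$$

Each barrier is differentiated along the model with the same parameter, so no flow error bound appears. We have

$$
h_{\rm I}-\sigma T\le B\le h_{\rm I}. \tag{4}
$$

An index $\iota$ is *active* if $H_\iota=B$. Along a solution with parameter $\theta$, the function $z(t)=B(x(t),\theta)$ is locally Lipschitz. If $\iota$ is active at time $t$, then $H_\iota(x(\cdot),\theta)-z$ has a minimum at $t$. Hence, for almost every $t$ and every active $\iota$,

$$
\dot z=\sigma-\lambda z+R_\iota(x,u,\theta). \tag{5}
$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $\lambda\ge1$ and $\sigma_0\in(0,1]$ with the following property. If $0<\sigma\le\sigma_0$ and $B(x,\theta)\ge0$, then $R_\iota(x,k_{\rm b}(x,\theta),\theta)\ge0$ for $\iota\in\{T,{\rm b}\}$ and for every active $\iota$.*

*Proof.* Let $x_T=\varphi_{\rm b}(T,x,\theta)\in\mathcal C_{\rm B}(\theta)$ and $u=k_{\rm b}(x,\theta)$. The flow identity $\partial_x\varphi_{\rm b}\,f_{\rm b}(x,\theta)=f_{\rm b}(\varphi_{\rm b},\theta)$ gives

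$$
R_\tau=\partial_\tau H_\tau+\lambda H_\tau,\qquad
R_{\rm b}=(\partial_xh_{\rm b}f_{\rm b}+\lambda h_{\rm b})(x_T,\theta)-\sigma. \tag{6}
$$

On the compact set $\{(x,\theta):h_{\rm b}\ge0\}$, let $h\ge h_0>0$, and let $D$ bound $|\nabla h\,f_{\rm b}|$ and $|\partial_xh_{\rm b}f_{\rm b}|$. By compactness, there is $a>0$ such that $\partial_xh_{\rm b}f_{\rm b}\ge a$ whenever $0\le h_{\rm b}\le a$. The choices

$$
\sigma_0=\min\{1,\ a,\ h_0/(2T)\},\qquad
\lambda\ge\max\{1,\ (D+1)/a,\ 2(D+1)/h_0\}
$$

give $R_{\rm b}\ge0$ and $R_T\ge-D-1+\lambda h_0/2\ge0$. If $\tau<T$ is active, then $\partial_\tau H_\tau\ge0$ and $H_\tau\ge0$, so $R_\tau\ge0$. ∎

From now on, Assumptions 1 and 2 hold, $\lambda$ and $\sigma_0$ are fixed, and $0<\sigma\le\sigma_0$. Let $K\ge1$ bound $|R_\iota|$ on $\mathcal X\times\mathcal U\times\Theta$ for all $\iota$ and $\sigma$.

By (5) and Lemma 1, if $B(x(0),\theta^\star)>0$, a controller that knows $\theta^\star$ can ensure $B(x(t),\theta^\star)\ge\beta(t)$, where

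$$
\beta(t)\triangleq\frac\sigma\lambda+e^{-\lambda t}\Big(B(x(0),\theta^\star)-\frac\sigma\lambda\Big). \tag{7}
$$

The next condition will turn out to decide whether this estimate can be approached without knowing $\theta^\star$.

**Definition 2.** The barrier $B$ is *compatible* if, for every $x$ and every equivalence class $E$ of $\sim_x$, there is one $u\in\mathcal U$ such that $R_\iota(x,u,\theta)\ge0$ for all $\theta\in E$ with $B(x,\theta)>0$ and all $\iota$ active at $(x,\theta)$.

By Lemma 1, a nonanticipative family gives a compatible barrier for every $\sigma\le\sigma_0$.

We now define the filter. It uses a slack $w>0$, a probe duration $s\le1$, and a sampling period $\Delta\le\delta\le1$ that divides $s$. Write $t_k=k\Delta$ and $y_k=y(t_k)$. Inputs are held between samples.

Let $\kappa$ be the largest change in $H$ or $R$ on $\mathcal I\times\mathcal X\times\mathcal U\times\Theta$ when the index and parameter move by at most $\delta$ and the state by at most $(1+M)\delta$. Here $u$ and $\sigma$ are arbitrary but held fixed. Uniform continuity gives $\kappa\to0$ as $\delta\to0$, and $\kappa=O(\delta)$ for smooth data.

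The filter stores a nonincreasing parameter set $P_k$, with $P_0=\Theta$. Choose finite $\delta$-nets $\mathcal I_\delta\subset\mathcal I$ and $Q_k\subset P_k$, and set

$$
\begin{aligned}
\hat B(y,\theta)&\triangleq\min_{\iota\in\mathcal I_\delta}H_\iota(y,\theta),\\
A_k&\triangleq\big\{(\iota,\theta)\in\mathcal I_\delta\times Q_k:\ \hat B(y_k,\theta)\ge w,\ H_\iota(y_k,\theta)\le\hat B(y_k,\theta)+2\kappa\big\}.
\end{aligned}
$$

Unless a probe is in progress, the input is given by the finite QP

$$
\begin{aligned}
u_k=\operatorname*{arg\,min}_{u\in\mathcal U}\ &\|u-k_{\rm p}(y_k)\|^2\\
\text{s.t. }\ &R_\iota(y_k,u,\theta)\ge-w,\quad(\iota,\theta)\in A_k .
\end{aligned} \tag{8}
$$

If (8) is infeasible, the filter *probes* for time $s$. It applies a sample-and-hold input $v$ whose *spread*

$$
S(v)\triangleq\max_{\theta,\theta'\in Q_k}\ \max_{0\le t\le s}\|\xi(t;y_k,v,\theta)-\xi(t;y_k,v,\theta')\|
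$$

is at least half the maximum over such inputs. It then retains only the parameters satisfying

$$
\Big\|y_{k+l}-y_k-\Delta\sum_{i=k}^{k+l-1}F(y_i,u_i,\theta)\Big\|\le C_0\delta,\qquad 1\le l\le s/\Delta, \tag{9}
$$

where $C_0\triangleq2+L(1+M)$. At any sample, $P_k$ may also be intersected with any set known to contain $\theta^\star$, such as the certified box of [9]. This is optional.

Along the true trajectory of a probe, define

$$
G(t)\triangleq\int_0^t\phi(x(t_k+t'),v(t'))\,dt',\qquad 0\le t\le s.
$$

**Lemma 2.** *For any sample-and-hold probing input, (9) retains $\theta^\star$. Every retained $\theta$ satisfies $\max_t\|G(t)(\theta-\theta^\star)\|\le C_1\delta$, where $C_1\triangleq2C_0+2L(1+M)+2M$.*

*Proof.* Infeasibility implies $A_k\ne\emptyset$. Since ${\rm b}\in\mathcal I_\delta$, this gives $y_k\in\mathcal K$. The states and measurements of the probe therefore lie in $\mathcal X$, and $\|x(t)-y_i\|\le(1+M)\delta$ on $[t_i,t_{i+1}]$. Integrating (1) proves (9) for $\theta^\star$.

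For a retained $\theta$, put $\eta=\theta-\theta^\star$. The two instances of (9) give $\|\Delta\sum_{i=k}^{k+l-1}\phi(y_i,u_i)\eta\|\le2C_0\delta$. The function $\phi\eta=F(\cdot,\cdot,\theta)-F(\cdot,\cdot,\theta^\star)$ is $2L$-Lipschitz in $x$ and bounded by $2M$ on $\mathcal X$. Replacing the sum by an integral costs at most $2L(1+M)\delta$. Passing to times between samples costs at most $2M\delta$. ∎

The next two lemmas show that infeasibility always comes with an informative experiment, and that there can be at most $N$ such experiments.

**Lemma 3.** *Fix $\sigma,w,s$, and suppose that $B$ is compatible. There is $\gamma>0$ such that, for all sufficiently small $\delta$, every probe has spread at least $\gamma$. If $k_{\rm b}$ does not depend on $\theta$, then $k_{\rm b}(y_k)$ is feasible in (8) for all sufficiently small $\delta$. Both statements are uniform in $y_k$, $P_k$, the nets, and $\Delta$.*

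*Proof.* Suppose that the first claim fails. Then there are infeasible instances of (8), indexed by $j$, for which both $\delta_j$ and the maximal spread tend to zero. Their measurements $y^j$ lie in $\mathcal K$, and their constraint sets $A^j$ are nonempty. Pass to a subsequence such that $y^j\to x$ and $A^j$ converges in the Hausdorff metric to a compact set $A\subset\mathcal I\times\Theta$.

Since $B\le\hat B\le B+\kappa$ on $\mathcal X\times\Theta$, every $(\iota,\theta)\in A$ satisfies

$$
H_\iota(x,\theta)=B(x,\theta)\ge w. \tag{10}
$$

Let $\theta,\theta'$ occur in $A$. They are limits of parameters $\theta_j,\theta_j'$ occurring in $A^j$. Given a measurable input $v$ on $[0,s]$, let $v_j$ be its average on each sampling interval of instance $j$. Then $v_j$ is $\mathcal U$-valued and converges to $v$ in $L^1$. By Gronwall's inequality, $\xi(\cdot;y^j,v_j,\theta_j)\to\xi(\cdot;x,v,\theta)$ uniformly, and likewise for $\theta'$. The spreads tend to zero, so the two limits coincide. Hence $\theta\sim_x\theta'$.

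Compatibility and (10) now give one $u\in\mathcal U$ with $R_\iota(x,u,\theta)\ge0$ on all of $A$. By uniform continuity, $R_\iota(y^j,u,\theta)\ge-w$ on $A^j$ for large $j$. This contradicts infeasibility.

If the second claim fails, a convergent sequence of violated constraints gives $(x,\iota,\theta)$ satisfying (10) and $R_\iota(x,k_{\rm b}(x),\theta)\le-w$. This contradicts Lemma 1. ∎

**Lemma 4.** *For each $\gamma>0$ and all sufficiently small $\delta$, every closed-loop run has at most $N$ probes of spread at least $\gamma$.*

*Proof.* Suppose that there are $N+1$ such probes, with integrals $G_1,\dots,G_{N+1}$. In probe $j$, the prediction for some $\theta\in Q_k$ differs from the true trajectory by at least $\gamma/2$ at some time. Put $\eta_j=\theta-\theta^\star$. The prediction error $e=\xi-x$ satisfies

$$
e(t)=e(0)+\int_0^t\big[F(\xi,v,\theta)-F(x,v,\theta)\big]dt'+G_j(t)\eta_j .
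$$

Gronwall's inequality gives $\gamma/2\le e^L(\delta+\max_t\|G_j(t)\eta_j\|)$.

Let $\gamma'=e^{-L}\gamma/4$ and $\delta\le\gamma'$. There are then a unit vector $d$ and a time $t$ such that the row vector $\ell_j=d^\top G_j(t)$ satisfies $\ell_j\eta_j\ge\gamma'$. For all $i,j$ we have $|\ell_i\eta_j|\le2M$. For $i<j$, the parameter $\theta^\star+\eta_j$ survived probe $i$, so Lemma 2 gives $|\ell_i\eta_j|\le C_1\delta$.

The matrix $(\ell_i\eta_j)_{i,j\le N+1}$ has rank at most $N$. In the expansion of its determinant, every term except the diagonal product contains an entry with $i<j$. Therefore

$$
0=\det(\ell_i\eta_j)\ge(\gamma')^{N+1}-(N+1)!\,(2M)^NC_1\delta,
$$

which is impossible for small $\delta$. ∎

It remains to bound the loss caused by sampling, noise, the nets, and the probes.

**Lemma 5.** *Let $0<\varepsilon\le\sigma/(2\lambda)$ and $\kappa\le w=\varepsilon/4$. Suppose that the total probing time is at most $\varepsilon/(2K)$ and that $B(x(0),\theta^\star)\ge2\varepsilon$. Then*

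$$
B(x(t),\theta^\star)\ge\beta(t)-\varepsilon\ge\varepsilon\qquad\text{for all }t\ge0. \tag{11}
$$

*Proof.* Let $z(t)=B(x(t),\theta^\star)$, and let $t^\dagger\le\infty$ be the first time at which $z=2w$. Before $t^\dagger$, the state lies in $\mathcal K$.

Take $t<t^\dagger$ in an interval $(t_k,t_{k+1})$ outside the probes, and let $\iota$ be active at $(x(t),\theta^\star)$. Choose $\iota'\in\mathcal I_\delta$ and $\theta'\in Q_k$ within $\delta$ of $\iota$ and $\theta^\star$. Since $\|x(t)-y_k\|\le(1+M)\delta$,

$$
\hat B(y_k,\theta')\ge z(t)-\kappa\ge w,\qquad
H_{\iota'}(y_k,\theta')\le z(t)+\kappa\le\hat B(y_k,\theta')+2\kappa .
$$

Thus $(\iota',\theta')\in A_k$, and $R_\iota(x(t),u_k,\theta^\star)\ge-w-\kappa\ge-2w$. During probes, $R_\iota\ge-K$. Integrating (5) gives, for $t<t^\dagger$,

$$
z(t)\ge\beta(t)-2w/\lambda-\varepsilon/2\ge\beta(t)-\varepsilon .
$$

By (7), $\beta\ge2\varepsilon$. Hence $z\ge\varepsilon>2w$ on $[0,t^\dagger)$, which forces $t^\dagger=\infty$. ∎

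We can now solve Problem 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the backup family be nonanticipative. Given $\mu>0$, set*

$$
\varepsilon=\min\Big\{\frac{\sigma_0}{2\lambda},\frac{\mu}{2+2\lambda T}\Big\},\quad
\sigma=2\lambda\varepsilon,\quad w=\frac\varepsilon4,\quad s=\frac{\varepsilon}{2KN}.
$$

*There is $\delta_0>0$ such that the following hold for every $\delta\in(0,\delta_0]$, every primary controller, every $\theta^\star\in\Theta$, and every measurement error bounded by $\delta$.*

*(i) There are at most $N$ probes, of total duration at most $\mu$, and (8) is feasible at every sample outside them. If $k_{\rm b}$ does not depend on $\theta$, there are no probes.*

*(ii) If $h_{\rm I}(x(0),\theta^\star)\ge\mu$, then $x(t)\in\mathcal C_{\rm I}(\theta^\star)\subseteq\mathcal C_{\rm S}$ and $u(t)\in\mathcal U$ for all $t\ge0$.*

*Proof.* The barrier is compatible by Lemma 1, so Lemmas 3 and 4 give (i), with total probing time at most $Ns=\varepsilon/(2K)\le\mu$. Decrease $\delta_0$ so that $\kappa\le w$. By (4), $B(x(0),\theta^\star)\ge\mu-\sigma T\ge2\varepsilon$. Lemma 5 and (4) give (ii). ∎

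*Remark 1.* For a robust backup pair, $\mathcal C_{\rm I}(\theta^\star)$ is the unknown set that [9] approximates from inside by $\widehat{\mathcal C}_{\rm I}(t)$. Theorem 1 covers every point of it with positive margin, however large $\Theta$ is and even if no estimator is run. It also proves feasibility and safety between samples for the finite QP that is actually solved. The additional requirements are the positive margin, the Lipschitz bound on $F$, and the boundedness and strict inequalities in Assumption 2.

The compatibility condition used in this proof is exactly what the estimate (11) requires.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\sigma\in(0,\sigma_0]$. The following are equivalent.*

*(a) The barrier $B$ is compatible.*

*(b) For every $\varepsilon\in(0,\sigma/(2\lambda)]$, the filter with $w=\varepsilon/4$, $s=\varepsilon/(2KN)$, and sufficiently small $\delta$ probes at most $N$ times and ensures (11) whenever $B(x(0),\theta^\star)\ge2\varepsilon$.*

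*(c) For every such $\varepsilon$ and every $x(0)$, some causal controller with exact, continuous state measurements ensures (11) for all $\theta^\star\in\Theta$ with $B(x(0),\theta^\star)\ge2\varepsilon$.*

*Proof.* Lemmas 3–5 show that (a) implies (b). The filter is a causal controller once its tie-breaking rules are fixed, so (b) implies (c).

Suppose that (a) fails at $x_0$ for a class $E$. The relatively open sets $\{u:R_\iota(x_0,u,\theta)<0\}$, taken over the pairs in Definition 2, cover $\mathcal U$. By compactness, there are finitely many such pairs $(\iota_j,\theta_j)$ and a $\gamma>0$ with

$$
\min_jR_{\iota_j}(x_0,u,\theta_j)\le-\gamma\qquad\text{for all }u\in\mathcal U.
$$

On some interval $[0,s_0]$, every input produces the same trajectory $x(\cdot)$ from $x_0$ for all the $\theta_j$. Let $\bar u\in\mathcal U$ be the average of the input on $[0,t]$. Since $F$ is affine in $u$, we have $x(t)=x_0+tF(x_0,\bar u,\theta_j)+O(t^2)$ for each $j$. Writing $\beta_j$ for (7) with parameter $\theta_j$, we obtain

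$$
B(x(t),\theta_j)\le H_{\iota_j}(x(t),\theta_j)
=\beta_j(t)+tR_{\iota_j}(x_0,\bar u,\theta_j)+o(t),
$$

uniformly over inputs. We can therefore fix $t\in(0,s_0]$ such that every input gives $B(x(t),\theta_j)\le\beta_j(t)-\gamma t/2$ for some $j$.

By uniqueness of closed-loop solutions, a causal controller applies the same input on $[0,s_0]$ for all the $\theta_j$. Thus (c) fails once $\varepsilon<\gamma t/2$ and $2\varepsilon\le\min_jB(x_0,\theta_j)$. ∎

The threshold $\delta_0$ in Theorem 1 comes from compactness. Under the rank condition, its dependence on the margin can be determined. In that case we replace the probe by the fixed sequence of $J$ vertices constructed in the Appendix, each held for time $s/J$, and choose $\Delta\le\delta$ dividing $s/J$.

**Theorem 3.** *Let $r\ge1$.*

*(i) Suppose that Assumptions 1 and 2 hold, all data are smooth, and the rank condition of order $r$ holds. There is $C>0$ such that, for all sufficiently small $\delta$, the filter with the fixed probe and suitable $\sigma,w,s$ probes at most once and keeps $x(t)\in\mathcal C_{\rm I}(\theta^\star)$ for all $t\ge0$ whenever*

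$$
h_{\rm I}(x(0),\theta^\star)\ge C\delta^{1/(r+1)}.
$$

*(ii) There are a system with $N=1$ and a backup family satisfying the hypotheses of (i) with the following property. For all sufficiently small $\delta$, some initial state has margin $(\delta/4)^{1/(r+1)}$ for every $\theta\in\Theta$, yet under every causal controller the state leaves $\mathcal C_{\rm S}$ for some parameter and some measurement error bounded by $\delta$.*

*Proof of (i).* Set

$$
s=\delta^{1/(r+1)},\qquad\varepsilon=C_*s,\qquad\sigma=2\lambda\varepsilon,\qquad w=\varepsilon/4.
$$

The constant $C_*$ is chosen below, and $\delta$ is then taken small enough that $\sigma\le\sigma_0$. The constants $C$ below are uniform over $\sigma\le\sigma_0$, so they do not depend on $C_*$. Smoothness gives $\kappa\le C\delta\le Cs^2$, and hence $\kappa\le w$ for large $C_*$.

After the first probe, Lemma 2 and Lemma 6 in the Appendix give

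$$
\|\theta-\theta^\star\|\le C\delta/s^r=Cs\qquad\text{for all }\theta\in P_k. \tag{12}
$$

Take any later $(\iota,\theta)\in A_k$. At $(y_k,\theta)$ we have $B\ge w-\kappa\ge0$ and $H_\iota\le B+3\kappa$. We claim that

$$
R_\iota(y_k,k_{\rm b}(y_k,\theta),\theta)\ge-Cs. \tag{13}
$$

For $\iota={\rm b}$, this follows from Lemma 1. For $\iota=\tau>T-s$, it follows from $R_T\ge0$ and Lipschitz continuity in $\tau$. For $\tau\le T-s$, Taylor's formula gives

$$
H_\tau-3\kappa\le B\le H_{\tau+s}\le H_\tau+s\,\partial_\tau H_\tau+Cs^2 .
$$

Thus $\partial_\tau H_\tau\ge-Cs$, and (6) proves (13).

By (12), replacing the input in (13) by $k_{\rm b}(y_k,\hat\theta)$, for any fixed $\hat\theta\in P_k$, changes the left side by at most $Cs$. For large $C_*$, this single input is feasible in (8), so there is no second probe. Take also $C_*\ge2K$. Then Lemma 5 and (4) prove safety from the margin $(2+2\lambda T)C_*s$. ∎

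*Proof of (ii).* In the following system, the controller must commit to a steering action before the parameter takes effect, and early information about the parameter costs margin.

Choose smooth $a_1,a_2\ge0$, supported in $(5,6)$ and $(4,5)$ respectively, with $\int a_i(\zeta)\,d\zeta/\zeta=1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Let $\Theta=[-1,1]$, $\mathcal U=[0,1]\times[-1,1]$, and

$$
\begin{aligned}
\dot x_1&=-x_1,\\
\dot x_2&=u_1-\chi(x_1)\tanh x_2,\\
\dot x_3&=a_1(x_1)u_2+a_2(x_1)\theta-\chi(x_1)\tanh x_3,\\
\dot x_4&=\theta u_1\sin^{r-1}x_2-\chi(x_1)\tanh x_4 .
\end{aligned} \tag{14}
$$

Take $k_{\rm b}=(0,-\theta)$, $h_{\rm b}=\frac14-\|x\|^2$, $T=\ln24$, and

$$
h=-x_2+(5-2x_1)x_3+(x_1-2)^2(x_1-3)^2 .
$$

The dynamics are smooth and globally Lipschitz. On the backup set, $h>10$ and $\partial_xh_{\rm b}f_{\rm b}=2x_1^2+2\sum_{i=2}^4x_i\tanh x_i$, so Assumption 2 holds. Taking differences in $u_1$ in each letter shows that the span of the $\Lambda_\pi$ with $|\pi|\le r$ contains the derivatives of $(0,0,0,\sin^{r-1}x_2)^\top$ in $x_2$ of orders $0,\dots,r-1$. These never vanish simultaneously, so the rank condition holds.

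Let $\mu=(\delta/4)^{1/(r+1)}\le1/8$ and $x(0)=(6,-\mu,0,0)$. Under the backup controller, $x_3$ moves monotonically from $0$ to $-\theta$, returns monotonically to $0$ by the time $x_1=4$, and stays there. Also, $x_4\equiv0$, and $x_2$ equals $-\mu$ while $x_1\ge1$ and stays in $[-\mu,0]$ afterward. The quartic term in $h$ is at least $2x_1-5$ for $x_1\ge4$, and at least $4$ for $x_1\le1$. Hence $h\ge\mu$ along the backup flow, with equality at $x_1=3$. At time $T$, $h_{\rm b}\ge\frac3{16}-\mu^2\ge\mu$. The margin is therefore $\mu$ for every $\theta$.

Now consider an arbitrary input, and let $t_1$ be the time at which $x_1=5$. The coordinate $x_2$ is nondecreasing while $x_1\ge1$, and $x_3=x_3(t_1)+\theta$ while $1\le x_1\le4$. The conditions $h\ge0$ at $x_1=3$ and at $x_1=2$ therefore require

$$
|x_3(t_1)+\theta|\le-x_2(t_1)\le\mu. \tag{15}
$$

Run a given causal controller with $\theta=0$ and no measurement error, obtaining $(x^0,u^0)$. Let $t_2$ be the largest time in $[0,t_1]$ at which $x_2^0\le\mu$. On $[0,t_2]$, the input $u^0$ with $\theta=\pm2\mu$ produces a trajectory that differs from $x^0$ only in the fourth coordinate, by at most

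$$
2\mu\int_{-\mu}^{\mu}|\sin\zeta|^{r-1}d\zeta\le4\mu^{r+1}=\delta .
$$

An admissible measurement error can hide this difference, so the controller applies $u^0$ on $[0,t_2]$ for both signs. If $t_2<t_1$, then $x_2(t_1)\ge\mu>0$, and (15) fails. If $t_2=t_1$, then $x_3(t_1)$ is the same for both signs. One sign gives $|x_3(t_1)+\theta|\ge2\mu$, and (15) fails again. ∎

*Remark 2.* Nonanticipativity cannot be dropped from Theorem 1. If the term $\theta u_1\sin^{r-1}x_2$ is deleted from (14), Assumptions 1 and 2 still hold and the margin at $x(0)$ is unchanged. However, $\theta=\pm1$ then produce identical measurements up to $t_1$, so (15) fails for one of them even without noise. Note also that Theorem 2 characterizes the estimate (11) for a given barrier, rather than safety by arbitrary means.

*Remark 3.* The net $Q_k$ can be exponentially large in $N$, and maximizing the spread is generally a nonconvex problem. For smooth data, both can be avoided when $k_{\rm b}$ is parameter independent, and after the probe of Theorem 3(i). Indeed, Lemma 5 needs only an input satisfying the constraints of (8). If $L_R$ is a Lipschitz constant of $R$ in $\theta$ and $\hat\theta\in P_k$, these are implied by

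$$
R_\iota(y_k,u,\hat\theta)\ge L_R\operatorname{diam}P_k-w,\qquad\iota\in\mathcal I_\delta,
$$

which requires one backup rollout. When these stronger constraints are infeasible, $k_{\rm b}(y_k,\hat\theta)$ still satisfies those of (8).

## V. Planar Quadrotor and Double Integrator Examples

After a translation of its parameters, and with the pitch taken in $\mathbb R$, the quadrotor of [9] is

$$
\begin{gathered}
\dot p_x=v_x,\qquad\dot p_z=v_z,\qquad\dot\vartheta=\omega,\qquad\dot\omega=-\theta_5u_2+\theta_6u_1,\\
\dot v_x=-\theta_1v_x+\theta_4u_1\sin\vartheta,\qquad
\dot v_z=-\theta_2v_z-\theta_3+\theta_4u_1\cos\vartheta .
\end{gathered}
$$

The thrust $u_1$ and moment $u_2$ range over a box with nonempty interior. The parameters $\theta_4$ and $\theta_5$ are the inverse mass and inertia. We show that the rank condition of order four holds whenever $\theta_4\theta_5\ne0$ on $\Theta$.

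Let $X$ be the drift field, and let $Y,Z$ be the two input fields. Each $\Lambda_\pi$ is affine in each letter, so we may compute with these fields in place of the vertices. Let $\eta$ be a common null vector. The coefficients of the inputs in $\phi\eta$ give $\eta_4=\eta_5=\eta_6=0$. The remaining components are $-v_x\eta_1$ and $-v_z\eta_2-\eta_3$, and

$$
\begin{aligned}
Yv_x&=\theta_4\sin\vartheta,&ZXYv_x&=-\theta_4\theta_5\cos\vartheta,\\
Yv_z&=\theta_4\cos\vartheta,&ZXYv_z&=\theta_4\theta_5\sin\vartheta .
\end{aligned}
$$

Hence $\eta_1=\eta_2=0$, and then $\eta_3=0$. Theorem 3(i) therefore applies to every smooth backup family satisfying Assumption 2. Each backup controller can be designed as if all six parameters were known, and one probe with margin $O(\delta^{1/5})$ suffices. Since $\Theta$ need not be connected, even the sign of the moment channel may be unknown.

The second example has no robust backup pair at all. Consider a double integrator in an unknown current:

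$$
\dot p=q+\theta,\qquad\dot q=u,\qquad|u|\le1,\qquad|\theta|\le1.2,\qquad h=1-p^2 .
$$

Suppose that one feedback keeps a nonempty subset of $\mathcal C_{\rm S}$ invariant for both $\theta=\pm1.2$. For $\theta=1.2$, boundedness of $p$ forces the trajectory to reach a point with $q\le-1.1$. Starting from that point with $\theta=-1.2$ gives $\dot p\le-2.3+t$. Then $p$ falls by at least $2.3^2/2>2$, a contradiction. Thus [9, Theorem 1] certifies no initial state of this system, for any choice of backup pair or tightening.

In contrast, let $v=q+\theta$ and $k_{\rm b}=-\tanh(p+5v)$. The proper function $W=v^2/2+\ln\cosh p$ satisfies

$$
\dot W=v\big(\tanh p-\tanh(p+5v)\big)\le0 .
$$

By LaSalle's principle, $(p,v)=0$ is globally asymptotically stable. Its linearization is Hurwitz, so a small Lyapunov ellipse in $(p,v)$ satisfies Assumption 2.

Start from $(p,q)=(0,0)$, and take $\theta\ge0$ by symmetry. Until $v$ first vanishes, $p\ge0$ and $\dot v\le-\tanh(5v)$. Using $\coth\zeta\le1+1/\zeta$,

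$$
p\le\int_0^{1.2}v\coth(5v)\,dv\le0.72+0.24=0.96 .
$$

Afterward, the monotonicity of $W$ keeps $|p|\le0.96$. For large $T$, the origin therefore has a positive margin, uniformly in $\theta$. The rank condition holds with $r=1$. For sufficiently small $\delta$, Theorem 1 keeps the system safe from the origin for every admissible current, with at most one probe.

## VI. Conclusion

For Lipschitz parameter-affine systems with bounded, strictly safe, and strictly invariant backup sets, adaptive bCBFs do not require a robust backup pair. A nonanticipative family gives safety from any positive margin in the true implicit safe set with at most $N$ probes, provided that sampling is sufficiently fast and accurate. Compatibility characterizes when the known-parameter barrier estimate can be approached. For smooth systems under the rank condition, $1/(r+1)$ is the optimal worst-case noise exponent. The examples here are analytical, and efficient probe selection without a rank condition remains open.

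## Appendix

We construct the fixed probe. The argument is a standard use of iterated integrals [19], [20], included for completeness.

**Lemma 6.** *There is a sequence of $J$ vertices, depending only on $\mathcal U$ and $r$, with the following property. Suppose that the system is smooth and satisfies the rank condition of order $r$, and hold each vertex for time $s/J$. There is $c>0$ such that, for all sufficiently small $s$,*

$$
\max_{0\le t\le s}\|G(t)\eta\|\ge c\,s^r\|\eta\|\qquad\text{for all }\eta\in\mathbb R^N,
$$

*uniformly over $\theta^\star\in\Theta$ and starting points $x_0$ within distance one of $\mathcal K$.*

*Proof.* Treat the vertices as noncommuting letters. Let $\mathcal A$ be the finite-dimensional algebra of real polynomials in these letters, with words longer than $r$ set to zero. For a vertex-valued input, define $E(t)\in\mathcal A$ by $\dot E=Ev(t)$ and $E(0)=1$. Its coefficients $E_\pi(t)$ are the iterated integrals of the indicator functions of the letters. Repeated use of the fundamental theorem of calculus gives

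$$
G(t)=\sum_{1\le|\pi|\le r}E_\pi(t)\Lambda_\pi(x_0,\theta^\star)+O(t^{r+1}), \tag{16}
$$

with a uniform remainder.

With unit holding times, $E(i)=e^{v_1}\cdots e^{v_i}$. The span of all such products is a subalgebra containing $1$. It contains every letter $v=\log e^v$, because the logarithmic series terminates, so it equals $\mathcal A$.

Suppose that $E(0),\dots,E(J)$ span a proper subspace. Since $E(J)$ is invertible, its products with all continuations span $\mathcal A$, so some continuation leaves that subspace. After finitely many extensions, $E(0),\dots,E(J)$ span $\mathcal A$. Consequently, there is $c_1>0$ such that

$$
\max_{i\le J}\Big\|\sum_{1\le|\pi|\le r}E_\pi(i)a_\pi\Big\|\ge c_1\max_\pi\|a_\pi\|
\qquad\text{for all }a_\pi\in\mathbb R^n .
$$

Changing the holding time to $s/J$ multiplies the coefficient of $\pi$ at the $i$th switching time by $(s/J)^{|\pi|}$. Apply the last inequality with $a_\pi=(s/J)^{|\pi|}\Lambda_\pi\eta$. The rank condition and compactness give $\max_\pi\|\Lambda_\pi\eta\|\ge c_2\|\eta\|$ for some $c_2>0$. By (16),

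$$
\max_t\|G(t)\eta\|\ge\big(c_1c_2(s/J)^r-Cs^{r+1}\big)\|\eta\|,
$$

which proves the claim for small $s$. ∎

If $x\in\mathcal K$ and $\theta\sim_x\theta'$, their common trajectory satisfies $G(t)(\theta'-\theta)=0$ during every sufficiently short probe. Under the rank condition, Lemma 6 gives $\theta'=\theta$, as stated in Example 1(c).
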